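# Tree reduction in radial power networks without the invertibility assumption

Claude

*Autonomous unpublished manuscript*

**Abstract** The tree reduction theorem of Beck, Beck, Levron, Shtof and Tetruashvili describes the feasible set of a radial network by a curve, provided that certain functions met during the reduction are invertible. We remove this assumption for all trees of PQ and PV nodes with physical line impedances and nonzero voltages. With $n$ nodes, the feasible set is always a disjoint union of at most $(n-1)2^n$ curves, each parametrized by the root voltage. This is optimal up to a factor $2(n-1)$. We then show that the exponent is typically governed by the electrical size of the network. Suppose that the resistances and reactances are nonnegative $O(b)$-bit numbers, the voltage limits lie in $[1/2,2]$, $n$ and the power data are at most $2^b$, and the set points are independent with densities at most $2^b$. Then the expected number of curves is at most $n(C\kappa b)^{2\kappa+1}$. Here $\kappa\le 1+g+10\sqrt{ZS}$, where $g$ counts the PV nodes, $Z$ is the total impedance and $S$ bounds the total load.

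# 1 Introduction

The optimal power flow (OPF) problem asks for the cheapest steady state of a power network. Its constraints are nonconvex, and deciding feasibility is NP-hard even on trees [10]. Linear programs of size polynomial in $1/\varepsilon$ are available on trees, but their solutions may violate the constraints by $\varepsilon$ [3].

Beck, Beck, Levron, Shtof and Tetruashvili [1] treat radial networks in which each non-root node has a PQ or a PV constraint. Their tree reduction theorem eliminates the leaves below a node and records their effect in *voltage transfer functions*. Repeating the step parametrizes the feasible set by the root voltage, so that any objective can be minimized by a one-dimensional search.

The theorem assumes that certain functions $\tilde\nu_k$ are invertible. When they are not, [1, Sect. 4.9] splits them into monotone parts. This requires the network to be *well behaved*, meaning that every $\tilde\nu_k$ has finitely many extremal points. That property is supported in [1] only by experiments, and no bound on the number of parts is given.

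We address both questions.

- Theorem 1 is a tree reduction theorem with neither assumption. It needs only nonzero voltages and lines that have positive resistance or are purely inductive. It also bounds the number of curves, nearly optimally.
- Theorem 2 bounds the expected number of curves for independent random set points, under the normalizations stated in the abstract. The exponent depends on a parameter $\kappa$ that can be bounded from the data, and not on $n$.

Two lines of earlier work are close to ours. The first gives conditions under which there is a unique, regular or highest-voltage solution [5, 7, 15]. We bound the whole feasible set, also when many solutions coexist.

The second counts solutions. The product formula of Guo and Salam [8] gives $2^{n-1}$ on a tree, so this number is not new. Such counts concern isolated solutions, however. For general networks, finiteness is known only outside an exceptional set of data [12]. On lossless trees with all voltage magnitudes fixed it is elementary [11, 13]. Theorem 1 has no exceptional data, and allows losses and both node types. We know of no earlier bound of the kind in Theorem 2.

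The reduction formulas, the idea of splitting and the treatment of internal PV nodes come from [1]. The random model is that of smoothed analysis with bounded densities [2]. The proof of Theorem 2 uses Kron reduction, a contraction argument as in [15], a complex load parameter as in [14], and the method of Chern, Levine and Nirenberg [4]. Averaged bounds on the fibers of a map go back to Yomdin [16].

As in the conceptual algorithm of [1], we treat functions of one variable as exact objects. We bound the number of these functions and make no claim about bit complexity.

## 1.1 Paper layout

Sections 2 and 3 give the model and the terminology. Section 4 presents the method, the two theorems and examples. The theorems are proved in Sects. 5 and 6.

## 1.2 Mathematical notation

The star denotes entrywise complex conjugation, and $\mathbf e$ is the vector of ones. Division of vectors is componentwise. The letter $C$ denotes absolute constants, which may change from line to line. The tree $T$ has nodes $1,\dots,n$, with $n\ge2$, and root $1$. We write $\mathbf{Ch}(k)$ for the set of children of $k$, $T_k$ for the subtree consisting of $k$ and its descendants, and $m_k=|T_k|$.

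# 2 Power system modeling

The line from a node $k\ne1$ to its parent $j$ has impedance $z_k$. The admittance matrix $\mathbf Y$ is the Laplacian of $T$ with weights $1/z_k$. A voltage vector $\mathbf v\in\mathbb C^n$ determines the injections $s_k=v_k(\mathbf{Yv})_k^*$.

The power sent into the line at $k$ and the power delivered at $j$ are
$$\sigma_k=v_k\Big(\frac{v_k-v_j}{z_k}\Big)^*,\qquad \tilde\sigma_k=v_j\Big(\frac{v_k-v_j}{z_k}\Big)^*.$$
When $v_k\neq0$, they satisfy
$$\sigma_k=s_k+\sum_{c\in\mathbf{Ch}(k)}\tilde\sigma_c,\qquad v_j=v_k-z_k\Big(\frac{\sigma_k}{v_k}\Big)^*,\qquad \tilde\sigma_k=\sigma_k-z_k\frac{|\sigma_k|^2}{|v_k|^2}.\tag{1}$$
All powers are unchanged when $\mathbf v$ is *rotated*, that is, multiplied by a scalar of modulus one.

We assume throughout that every impedance lies in
$$\Gamma=\{z:\operatorname{re}z>0\}\cup\{z:\operatorname{re}z=0,\ \operatorname{im}z>0\}.$$
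This set omits $0$ and is closed under addition and under $z\mapsto1/z^*$.

# 3 Terminology and problem statement

**Definition 1** A *passive radial network* $P$ is a tree with impedances in $\Gamma$, together with a constraint $(|v_k|,s_k)\in\mathcal C_k$ at each node. Each node has a nonempty interval $U_k\subseteq(0,\infty)$. The root has $\mathcal C_1=U_1\times\mathbb C$. Every other node is of one of two types:

- a *PQ node*, with $\mathcal C_k=U_k\times\{\hat s_k\}$;
- a *PV node*, with $U_k=\{\hat v_k\}$ and $\mathcal C_k=U_k\times(\hat p_k+iQ_k)$, where $Q_k\subseteq\mathbb R$ is a nonempty interval.

The *feasible set* $\mathcal F(P)$ consists of the vectors that satisfy all constraints and have $v_1>0$.

The *set points* are $\operatorname{re}\hat s_k,\operatorname{im}\hat s_k$ at PQ nodes and $\hat v_k,\hat p_k$ at PV nodes. The OPF problem is to minimize a given function over $\mathcal F(P)$. Every restricted radial network of [1] with impedances in $\Gamma$ is covered, once zero voltages are excluded.

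For $k\ne1$ with parent $j$, let $P_k$ be the network on $T_k\cup\{j\}$ whose root is $j$, with root interval $U_j$.

**Definition 2** A *branch* is a set $\{\mathbf w(\alpha):\alpha\in I\}$ of feasible vectors in which $\mathbf w(\alpha)$ has root voltage $\alpha$. Here $I$ is a nonempty interval, possibly a point and not necessarily closed. The map $\mathbf w$ must be continuous on $I$ and real analytic in its interior. For a branch of $P_k$, the *transfer function* $\phi(\alpha)$ is the value of $\tilde\sigma_k$ at $\mathbf w(\alpha)$.

# 4 Tree reduction with branches

## 4.1 The method

We construct branches of the networks $P_k$, starting from the leaves. Let $k$ have parent $j$.

**Step 1.** Choose one branch $(\mathbf w_c,I_c,\phi_c)$ of $P_c$ for each child $c$, such that $I=U_k\cap\bigcap_cI_c$ is nonempty. A leaf has one empty choice. Each choice gives a *piece*:
$$\begin{aligned}&\text{PQ:}&&\nu(t)=t,&&\sigma(t)=\hat s_k+\textstyle\sum_c\phi_c(t),&&t\in I;\\&\text{PV:}&&\nu(t)=\hat v_k,&&\sigma(t)=\hat p_k+it+\textstyle\sum_c\phi_c(\hat v_k),&&t\in Q_k.\end{aligned}$$
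The *state* at $t$ is the vector on $T_k\cup\{j\}$ with $v_k=\nu(t)$, with entries $\mathbf w_c(\nu(t))$ on each $T_c$, and with $v_j=\nu-z_k\sigma^*/\nu$. Put
$$\tilde\nu=|\nu-z_k\sigma^*/\nu|,\qquad\tilde\sigma=\sigma-z_k|\sigma|^2/\nu^2.$$

**Step 2.** Cut the interval of each piece at the interior zeros of the derivative of $\tilde\nu^2$. Assign each cut point to the part on its left.

**Step 3.** Restrict each part to $\{t:\tilde\nu(t)\in U_j\}$, and discard it if nothing remains. Otherwise use $\alpha=\tilde\nu(t)$ as the parameter, and rotate the states so that $v_j=\alpha$. The result is a branch with $\phi=\tilde\sigma\circ\tilde\nu^{-1}$.

At the root, every choice of one branch per child with $\bigcap_cI_c\ne\emptyset$ gives a branch of $P$ over that intersection.

## 4.2 The unconditional tree reduction theorem

**Theorem 1** *Let $P$ be a passive radial network. Then Step 2 always makes finitely many cuts, and the following hold.*

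1. *For $k\ne1$, the method partitions $\mathcal F(P_k)$ into at most $m_k2^{m_k+1}$ branches. At most $2^{m_k}$ vectors of $\mathcal F(P_k)$ have the same root voltage.*
2. *Let $j$ be a node with children. Then $\mathbf v\in\mathcal F(P)$ if and only if, for some choice of branches $(\mathbf w_k,I_k,\phi_k)$, $k\in\mathbf{Ch}(j)$, both of the following hold.*
   - *The restriction of $\mathbf v$ is feasible for the network obtained by deleting the descendants of $j$ and replacing $\mathcal C_j$ with*
   $$\mathcal C_j'=\Big\{\Big(\alpha,\ s+\sum_k\phi_k(\alpha)\Big):(\alpha,s)\in\mathcal C_j,\ \alpha\in\bigcap_kI_k\Big\}.$$
   - *On each $T_k$ we have $\mathbf v=\frac{v_j}{|v_j|}\mathbf w_k(|v_j|)$.*

   *The choice of branches is unique.*
3. *The method partitions $\mathcal F(P)$ into at most $(n-1)2^n$ branches. At most $2^{n-1}$ feasible vectors have the same root voltage.*

When the children of $j$ are leaves with one branch each, part 2 is the equivalence in [1, Theorem 1]. Parts 1 and 3 show that finitely many reductions of this kind always describe the feasible set exactly.

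## 4.3 The expected number of branches

Fix an integer $b\ge\log_2n$. We make three assumptions.

- **(A1)** The numbers $\operatorname{re}z_k$ and $\operatorname{im}z_k$ are integer multiples of $2^{-b}$ in $[0,2^b]$.
- **(A2)** All intervals are closed, with $U_k\subseteq[1/2,2]$ and $Q_k\subseteq[-2^b,2^b]$.
- **(A3)** The set points are independent random variables. Their absolute values and their densities are at most $2^b$. All other data are fixed.

For instance, an adversary may choose the network, after which each set point is perturbed uniformly within an interval of length $2^{-b}$.

For each PQ node, let $\mu_k$ be a constant with $|\hat s_k|\le\mu_k$ almost surely.

**Definition 3** A *pilot set* is a set $H$ of nodes that contains the root and all PV nodes, such that each connected component $D$ of $T\setminus H$ satisfies
$$\Big(\sum_{k\in D}|z_k|\Big)\Big(\sum_{k\in D}\mu_k\Big)\le\frac1{100}.$$
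Let $\kappa$ be the least size of a pilot set.

Every superset of a pilot set is a pilot set. Let $g$ be the number of PV nodes, $Z=\sum_k|z_k|$ and $S=\sum_k\mu_k$.

**Theorem 2** *Under (A1)–(A3), the following hold.*

1. *The expected number of branches that the method constructs for $P$, or for any one $P_k$, is at most $n(C\kappa b)^{2\kappa+1}$.*
2. *For $0<\varepsilon\le1$, the set $\mathcal F(P)$ has a subset of expected size at most $n(C\kappa b)^{2\kappa+1}/\varepsilon$ that is $\varepsilon$-dense in the maximum norm.*
3. *$\kappa\le1+g+10\sqrt{ZS}$.*

For fixed $\kappa$, the bound in part 1 is $n$ times a polynomial in $b$. Subdividing lines and spreading loads over more nodes changes neither $Z$ nor $S$.

Part 2 applies to every objective that is 1-Lipschitz in the maximum norm. If $P$ is feasible, the best vector of the subset is exactly feasible and within $\varepsilon$ of the global minimum.

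We do not know whether a bound like that of part 1 holds without randomness.

## 4.4 Examples

**The bounds are nearly sharp.** Take a star centered at the root, with $U_1=[0.9,1.1]$. Give each leaf $z_k=1$, $\hat s_k=1$ and $U_k=[1/2,2]$. At root voltage $\alpha$, each leaf has the two solutions
$$v_k=\tfrac12\big(\alpha\pm\sqrt{\alpha^2+4}\big).$$
Both lie strictly within the limits. Hence there are $2^{n-1}$ feasible vectors for each $\alpha$, and at least $2^{n-1}$ branches.

The Jacobian of $v\mapsto|v|^2-\alpha v$ at these solutions is $\operatorname{diag}(2v_k-\alpha,-\alpha)$, which is nonsingular. So the solutions persist when each $\hat s_k$ is uniform in a fixed small square around $1$. In that case $b=O(\log n)$, $g=0$, $\kappa=n$ and $\sqrt{ZS}=\Theta(n)$. Exponential growth in $\kappa$, and in $\sqrt{ZS}$, is therefore unavoidable. The exponent in Theorem 2 is optimal up to a factor $O(\log(\kappa b))$.

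**The impedances must be restricted.** Take the path $1,2,3$ with $z_2=i$ and $z_3=-i$. Let node 2 be PQ with $\hat s_2=0$, and node 3 be PV with $\hat v_3=1$ and $\hat p_3=0$. Every vector $(1,t,1)$ with real $t>0$ meets these set points. No finite family of branches contains all these vectors.

**The network must be a tree.** Take a 4-cycle with impedances $i$, unit voltage magnitudes and zero active injections. It has the familiar continuum of solutions $(1,e^{i\theta},-1,-e^{i\theta})$.

# 5 Proof of the unconditional tree reduction theorem

We begin with two lemmas.

**Lemma 1** *For each $c$ in a nonempty finite set, let a family of $\beta_c$ intervals be given, at most $d_c$ of which contain any one point. Then at most $\sum_c\beta_c\prod_{c'\ne c}d_{c'}$ choices of one interval per family have nonempty intersection.*

*Proof* Charge each such choice to a member with the largest left endpoint $a$. In a tie, prefer a member that omits $a$. If the charged member contains $a$, so do all the others. Otherwise, all of them contain a common interval immediately to the right of $a$ (a half-line, if $a=-\infty$). In both cases, an interval of family $c$ is charged at most $\prod_{c'\ne c}d_{c'}$ times. ∎

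Let $X$ be a compact Riemann surface, possibly disconnected, and let $f$ be meromorphic and nonconstant on each component. Write $R(f)=\sum_p(e_p-1)$, where $e_p$ is the local degree of $f$ at $p$. The Riemann–Hurwitz formula states that
$$R(f)=2\deg f-\chi(X).\tag{2}$$

The next lemma places the states on such a surface. Its main point is (iv): at every pole, the subtree looks like a passive admittance, and this prevents cancellation at the next line.

**Lemma 2** *Let $k\ne1$ and $m=m_k$. There are a compact Riemann surface $X_k$, meromorphic functions $\tilde u,\tilde A,\tilde B$ on it, and an injective map $\iota$ from the states at $k$ to $X_k$, with the following properties.*

- *(i) At the image of a state, $(\tilde u,\tilde A,\tilde B)=(\tilde\nu^2,\tilde\sigma,\tilde\sigma^*)$. In the interior of each piece, $\iota$ is real analytic in $t$ with nonzero derivative.*
- *(ii) The function $\tilde u$ is nonconstant on each component, $\deg\tilde u\le2^m$ and $R(\tilde u)\le m2^m$.*
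- *(iii) The functions $\tilde A$ and $\tilde B$ are finite wherever $\tilde u$ is finite.*
- *(iv) At each pole of $\tilde u$, the values of $-\tilde A/\tilde u$ and $(-\tilde B/\tilde u)^*$ lie in $\Gamma\cup\{0\}$.*

*Moreover, Step 2 makes at most $m2^m$ cuts at $k$, and Step 3 partitions $\mathcal F(P_k)$ into branches.*

*Proof* We use induction from the leaves and write $z=z_k$. By (1) and the induction hypothesis, the states are exactly the vectors on $T_k\cup\{j\}$ that have $v_k>0$ and satisfy the constraints at the nodes of $T_k$. Each arises from a unique piece and a unique $t$. We identify the vectors of $\mathcal F(P_c)$ with the states at $c$ from which they were obtained by rotation.

We shall define functions $u,A,B$ that extend $\nu^2,\sigma,\sigma^*$. We then put $\ell=AB/u$ and
$$\begin{aligned}\tilde u&=u-z^*A-zB+|z|^2\ell=u\Big(1-\frac{z^*A}u\Big)\Big(1-\frac{zB}u\Big),\\ \tilde A&=A-z\ell=A\Big(1-\frac{zB}u\Big),\qquad\tilde B=B-z^*\ell=B\Big(1-\frac{z^*A}u\Big).\end{aligned}\tag{3}$$
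These formulas give the identities in (i).

**The PV case.** Take one Riemann sphere, with coordinate $t$, for each tuple $(p_c)_{c\in\mathbf{Ch}(k)}$ with $\tilde u_c(p_c)=\hat v_k^2$ for all $c$. There are at most $2^{m-1}$ tuples. Put
$$u=\hat v_k^2,\qquad A=\hat p_k+it+\sum_c\tilde A_c(p_c),\qquad B=\hat p_k-it+\sum_c\tilde B_c(p_c).$$
The sums are finite by (iii) for the children. A state is sent to the point $t$ on the sphere determined by its restrictions to the children. This gives (i).

On each sphere, $\tilde u$ is a polynomial of degree two, which gives (ii) and (iii). At $t=\infty$ the terms containing $\ell$ dominate in (3). Both values in (iv) therefore equal $z/|z|^2\in\Gamma$.

**The PQ case: the surface.** If $k$ is a leaf, let $X_k$ be the Riemann sphere with coordinate $u$. Otherwise, let $X_k$ be the normalization of the fiber product
$$\{(p_c):\ \tilde u_c(p_c)\text{ is the same point of the Riemann sphere for all }c\},$$
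and let $u$ be the common value. The normalization maps onto the fiber product. The function $u$ is nonconstant on every component, and $\deg u=\prod_c\deg\tilde u_c\le2^{m-1}$.

A tuple with local degrees $e_c$ contributes at most
$$\prod_ce_c-1\le\sum_c(e_c-1)\prod_{c'\ne c}e_{c'}$$
to $R(u)$. Summing over the tuples gives
$$R(u)\le\sum_cR(\tilde u_c)\prod_{c'\ne c}\deg\tilde u_{c'}\le(m-1)2^{m-1}.\tag{4}$$
Put $A=\hat s_k+\sum_c\tilde A_c$ and $B=\hat s_k^*+\sum_c\tilde B_c$.

For a leaf, $\iota$ sends a state to $u=t^2$. Otherwise a state determines, and is determined by, a tuple in the fiber product, and $\iota$ sends it to any point above that tuple.

Let $t$ be interior to a piece, and hence to every $I_c$. The point $\iota_c(\mathbf w_c(t))$ is analytic in $t$, and $\tilde u_c$ equals $t^2$ there. So each $\tilde u_c$ is unramified at that point. The fiber product is then smooth at the tuple, and $\iota$ is analytic in $t$. Its derivative is nonzero because $u\circ\iota=t^2$. This proves (i).

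**The PQ case: the poles.** At a pole of $u$, the value $a$ of $-A/u$ lies in $\Gamma\cup\{0\}$, by (iv) for the children. Hence $a+1/z^*\in\Gamma$, and in particular $1+z^*a\ne0$. The same holds for the value of $(-B/u)^*$. By (3), $\tilde u$ has a pole of the same order as $u$, and
$$-\tilde A/\tilde u=\frac a{1+z^*a}.$$
This is $0$ if $a=0$, and otherwise it is $1/(1/a^*+z)^*\in\Gamma$. The computation for $\tilde B$ is the conjugate one.

Where $u$ is finite, $A$ and $B$ are finite by (iii) for the children. If $\ell$ is finite too, then so are $\tilde u,\tilde A,\tilde B$. If $\ell$ has a pole, then $u$ has a zero of at least the same order. In that case $\tilde u$ has a pole of the same order as $\ell$, and both values in (iv) equal $z/|z|^2$. This proves (iii) and (iv).

Every component contains a pole of $u$, and hence of $\tilde u$. So $\tilde u$ is nonconstant on every component. Counting poles gives $\deg\tilde u\le2\deg u\le2^m$. By (2) and (4),
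$$R(\tilde u)\le R(u)+2\deg u\le(m+1)2^{m-1}\le m2^m.$$
This proves (ii).

**The cuts.** By (i), each cut point is sent to a ramification point of $\tilde u$. Since $\iota$ is injective, there are at most $m2^m$ cuts.

On each resulting part, $\tilde\nu^2$ is continuous, and it is analytic with nonzero derivative in the interior. So $\tilde\nu$ is strictly monotone, and Step 3 yields a branch whenever something remains. Finally, rotation is a bijection from the states with $|v_j|\in U_j$ onto $\mathcal F(P_k)$. ∎

*Proof of Theorem 1* The map $\iota$ sends the vectors of $\mathcal F(P_k)$ with root voltage $\alpha$ injectively into $\tilde u^{-1}(\alpha^2)$. There are thus at most $2^{m_k}$ of them. The branches are disjoint, so at most $2^{m_k}$ of their intervals contain $\alpha$.

We bound the number of branches by induction, writing $m=m_k$. A PQ leaf has one piece, and a PV node has at most $2^{m-1}$. By Lemma 1, a PQ node with children has at most
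$$\sum_cm_c2^{m_c+1}\,2^{m-1-m_c}=(m-1)2^m\tag{5}$$
pieces. Each of the at most $m2^m$ cuts adds one part, and Step 3 adds none. This proves part 1.

For part 2, the constraints in $T_k$ hold, together with $|v_j|\in U_j$, exactly when the rotated restriction of $\mathbf v$ to $T_k\cup\{j\}$ lies in $\mathcal F(P_k)$. It then lies on a unique branch, and $\tilde\sigma_k=\phi_k(|v_j|)$. Deleting the descendants of $j$ changes the injection at $j$ from $s_j$ to $s_j+\sum_k\tilde\sigma_k$. It changes no other remaining injection. This is the stated equivalence.

Part 3 follows from part 2 with $j=1$, from (5) with $m=n$, and from $\prod_{c\in\mathbf{Ch}(1)}2^{m_c}=2^{n-1}$. ∎

*Remark* The functions $\tilde\nu_k$ met in [1, Sect. 4.9] are semialgebraic. By Lemma 2, none of them is constant along a nontrivial arc of states. So they are piecewise strictly monotone, apart from curves that consist of a single point. In this sense every passive radial network is well behaved.

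# 6 Proof of the bound on the expected number of branches

We eliminate the nodes outside a pilot set, which leaves a holomorphic system in $O(\kappa)$ variables. We then count the endpoints of the branches as solutions of this system.

For a pilot set $H$, let $W=T\setminus H$, and put
$$\mathbf G=\mathbf Y_{WW}^{-1},\qquad\mathbf L=-\mathbf G\mathbf Y_{WH}.$$

**Lemma 3** *Under (A1), $\mathbf G$ exists, every entry of $\mathbf L$ has modulus at most $1$, and almost surely $\sum_{l'\in W}|G_{ll'}||\hat s_{l'}|\le1/64$ for all $l\in W$.*

*Proof* The matrix $\mathbf Y_{WW}$ is block diagonal, with one block per component $D$ of $W$. Let $\mathbf v$ vanish outside $D$. Put $Z_D=\sum_{k\in D}|z_k|$ and $E=\sum|\Delta v|^2/|z|$, where the sum is over the lines and $\Delta v$ is the voltage difference.

The numbers $1/z$ lie in one closed quadrant, so
$$\Big|\sum_lv_l^*(\mathbf{Yv})_l\Big|=\Big|\sum|\Delta v|^2/z\Big|\ge E/\sqrt2.$$
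The Cauchy–Schwarz inequality, applied on the path from $l$ to its nearest ancestor in $H$, gives $|v_l|^2\le EZ_D$. Hence the block is invertible.

Now let $\mathbf v$ be column $l'$ of $\mathbf G$. Then $E\le\sqrt2|v_{l'}|\le\sqrt{2EZ_D}$. It follows that $E\le2Z_D$ and $|G_{ll'}|\le\sqrt2Z_D$. The row sums in the lemma are thus at most $\sqrt2/100<1/64$.

A column of $\mathbf L$ gives the voltages when one pilot has voltage $1$, the other pilots have voltage $0$, and no current is injected in $W$. Consider a line of impedance $z$ that leads away from the first pilot, from $l'$ to $l\in W$, and carries the current $J$.

Each node beyond this line has zero voltage or zero injected current. So $v_lJ^*$ equals the total loss in the lines beyond $l$, which lies in the closed first quadrant. Therefore
$$|v_{l'}|^2=|v_l|^2+2\operatorname{re}(z^*v_lJ^*)+|zJ|^2\ge|v_l|^2.$$
Moving outward from the first pilot, we see that no modulus exceeds $1$. ∎

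The next lemma is an averaged form of the Chern–Levine–Nirenberg estimate [4]. Put $dd^c=\frac i\pi\partial\bar\partial$. We use three standard facts from [6, Chaps. I and III].

- Integration over an analytic set defines a closed positive current.
- The regularized maximum of two smooth plurisubharmonic functions is smooth and plurisubharmonic. It equals the larger function where they differ by at least $2$.
- Let $h$ be holomorphic on a ball about $0$ in $\mathbb C^{N+1}$, with zero set $X$. Let $\psi(\log t)$ be the mean of $\log|h|$ on the sphere $\|x\|=t$. Then $\psi$ is convex and at least $\log|h(0)|$. The Lelong–Jensen formula gives $\int_{X\cap\{\|x\|<t\}}(dd^c\|x\|^2)^N\le(2t^2)^N\psi'(\log t)$, with a one-sided derivative.

**Lemma 4** *Let $f_1,\dots,f_N,h$ be holomorphic on the ball $\|x\|<3$ in $\mathbb C^{N+1}$. Suppose that $|f_a|\le e^\beta$ with $\beta\ge1$, that $h(0)\ne0$, and that $|h|\le e^\theta|h(0)|$. Let $\xi_1,\dots,\xi_N$ be independent real random variables whose absolute values and densities are at most $e^\beta$. Then the system $f(x)=\xi$, $h(x)=0$ has in expectation at most $3\theta(40\beta)^N$ solutions with $\|x\|<1$.*

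*Proof* For $N=0$ this follows from Jensen's formula, so let $N\ge1$. Let $X=\{h=0\}$, and let $X_t$ be its part in the open ball of radius $t$.

Take further independent variables $\eta_a$, each with a smooth density supported in the unit disc. For $0<\delta<1$ put
$$g_a(t)=\mathbb E\log|t-\xi_a-\delta\eta_a|.$$
This function is smooth and subharmonic, and $dd^cg_a$ is the law of $\xi_a+\delta\eta_a$. For $|t|\le e^\beta$ we have $|g_a(t)|\le\beta+2$. The upper bound is immediate. The lower bound follows by integrating
$$\Pr\big(|t-\xi_a-\delta\eta_a|<e^{-y}\big)\le\min(1,2e^{\beta-y})\qquad(y>0).$$

By the area formula, the expected number of solutions of $f=\xi+\delta\eta$ on the regular part of $X_1$ is
$$\int_{X_1}\bigwedge_add^c(g_a\circ f_a).$$
Let $\gamma_a$ be the regularized maximum of $g_a\circ f_a$ and $(\beta+4)(\|x\|^2-2)$. It equals the first function on the unit ball, and the second near the sphere of radius $2$. By positivity and Stokes' theorem, the integral is at most
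$$\int_{X_2}\bigwedge_add^c\gamma_a=(\beta+4)^N\int_{X_2}(dd^c\|x\|^2)^N\le\big(8(\beta+4)\big)^N\frac\theta{\log(3/2)}\le3\theta(40\beta)^N.$$

It remains to let $\delta\to0$. The singular points of $X$ and the critical points of $f|_X$ form a countable union of complex manifolds, on each of which $f$ has constant rank less than $N$. Their image lies in a countable union of complex submanifolds of $\mathbb C^N$ of dimension less than $N$. Each such submanifold meets $\mathbb R^N$ in a null set.

Almost surely, therefore, $f|_X$ is locally biholomorphic at every solution of $f=\xi$. These solutions persist under small perturbations of $\xi$, and Fatou's lemma completes the proof. ∎

Consider the $2m_k$ real equations that prescribe the set points in $T_k$. A feasible vector is *singular at $k$* if their Jacobian with respect to $(\operatorname{re}v_l,\operatorname{im}v_l)_{l\in T_k}$ is singular.

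**Lemma 5** *Assume (A1)–(A3). Fix one of the following conditions, in which $c$ is a constant.*

- *(a) $|v_l|=c$, where $c\le2$.*
- *(b) $\operatorname{im}s_l=c$, where $l$ is a PV node and $|c|\le2^b$.*
- *(c) The vector is singular at $k$.*
- *(d) $\operatorname{re}v_l=c$, or $\operatorname{im}v_l=c$ with $l\ne1$, where $|c|\le2$.*

*The expected number of feasible vectors that satisfy it is at most $(C\kappa b)^{2\kappa+1}$.*

*Proof* Take a smallest pilot set and add one node to it: the parent $j$ of $k$ in case (c), and $l$ in the other cases. Call the result $H$, and condition on the loads in $W$.

Write $\mathbf y=\mathbf v_H$. Let $x\in\mathbb R^{N+1}$ list $y_1$ and the real and imaginary parts of the other entries of $\mathbf y$. Then $N+1\le2\kappa+1$. Extend the maps $x\mapsto\mathbf y$ and $x\mapsto\mathbf y^*$ complex-linearly to $\mathbb C^{N+1}$, and denote the second extension by $\mathbf y^\sharp$.

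**Elimination of $W$.** The equations at the nodes of $W$ read $\mathbf v_W=\mathbf{Ly}+\mathbf G(\hat{\mathbf s}/\mathbf v_W)^*$. By Lemma 3, a feasible vector satisfies $\|\mathbf v_W-\mathbf{Ly}\|_\infty\le1/32$. Its coordinates $x$ therefore lie in
$$K=\{x\in[-2,2]^{N+1}:\ |(\mathbf{Ly})_a|\ge15/32\text{ for all }a\in W\}.$$
Let $r=1/(64\sqrt{N+1})$, and let $\Omega$ be the open Euclidean $2r$-neighborhood of $K$ in $\mathbb C^{N+1}$. By Lemma 3, the entries of $\mathbf{Ly}$ and $\mathbf L^*\mathbf y^\sharp$ have modulus at least $7/16$ on $\Omega$.

For $x\in\Omega$ and complex $|\lambda|<2$, consider the system
$$\mathbf v_W=\mathbf{Ly}+\lambda\mathbf G(\hat{\mathbf s}^*/\mathbf v_W^\sharp),\qquad\mathbf v_W^\sharp=\mathbf L^*\mathbf y^\sharp+\lambda\mathbf G^*(\hat{\mathbf s}/\mathbf v_W).\tag{6}$$
On the closed polydisc of radius $1/8$ about $(\mathbf{Ly},\mathbf L^*\mathbf y^\sharp)$, all entries have modulus at least $5/16$. The right side of (6) maps this polydisc into the concentric one of radius $1/10$, with Lipschitz constant at most $0.32$.

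So (6) has a unique solution in the polydisc. It is holomorphic in $(x,\lambda)$, being a uniform limit of the iterates. For a feasible vector, the solution at $\lambda=1$ is $(\mathbf v_W,\mathbf v_W^*)$. In particular, a feasible vector is determined by $x$.

Replace $\mathbf v^*$ by $\mathbf v^\sharp=(\mathbf y^\sharp,\mathbf v_W^\sharp)$ in the formulas for $|v_a|^2$, $\operatorname{re}s_a$ and $\operatorname{im}s_a$, for $a\in H$. This gives holomorphic functions $u_a,p_a,q_a$ of $(x,\lambda)$, bounded by $2^{Cb}$.

Let $\Phi$ collect $(p_a,q_a)$ at the PQ pilots and $(u_a,p_a)$ at the PV pilots. Feasible vectors satisfy $\Phi(x,1)=\xi$, where $\xi\in\mathbb R^N$ lists the set points of the pilots, with $\hat v_a^2$ in place of $\hat v_a$. The entries of $\xi$ are independent, and their absolute values and densities are at most $2^{Cb}$.

**The extra equation.** Define $h(x,\lambda)$ in the four cases as follows:

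- (a) $h=u_l-\lambda c^2$;
- (b) $h=q_l-\lambda c$;
- (c) $h$ is the minor of $\partial\Phi/\partial x$ whose rows and columns belong to the pilots in $T_k$, with an empty minor equal to $1$;
- (d) $h$ is the relevant coordinate of $x$ minus $c$.

Each feasible vector that we are counting satisfies $h(x,1)=0$. Only case (c) needs an argument. Extend a nonzero kernel vector of the Jacobian by zero outside $T_k$. Since $j\in H$, it satisfies the linearized equations at all nodes of $W$. The linearization of (6) determines the entries in $W$ from those in $H$. Hence the entries in $H$ form a nonzero kernel vector of the submatrix that defines $h$.

By Cauchy's estimates, $|h|\le M=2^{C\kappa b}$ whenever $x$ is within distance $r$ of $K$ and $|\lambda|<2$. We claim that every $x_0\in K$ has a point $x_2\in\mathbb C^{N+1}$ with
$$\|x_2-x_0\|\le r/8,\qquad|h(x_2,1)|\ge2^{-C\kappa^5b}.\tag{7}$$
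This is clear in case (d). We prove it in the other cases by starting from $\lambda=0$.

**The polynomial $h(\cdot,0)$.** At $\lambda=0$, the injections at the pilots are $y_a(\mathbf Y'\mathbf y)_a^*$, where $\mathbf Y'=\mathbf Y_{HH}+\mathbf Y_{HW}\mathbf L$. So $h(\cdot,0)$ is a homogeneous polynomial of some degree $d\le N+2$. We check that it is nonzero.

In case (a) this is clear.

In case (b), we have $\mathbf Y'\mathbf e=0$. Also $Y'_{ll}=\sum|\Delta v|^2/z$ for a nonconstant voltage vector, so $Y'_{ll}\ne0$. Set $y_l=1+t$ with $t\in\mathbb C$, and set all other entries to $1$. Then $q_l=\operatorname{im}\big((1+t)(tY'_{ll})^*\big)$, which has a nonzero linear part.

In case (c), suppose that the minor vanishes identically. Fix $y_j=1$, and apply the constant rank theorem on an open set near $\mathbf y=\mathbf e$, where all voltages are nonzero. It gives infinitely many solutions on $T_k$ with the same set points at the pilots and zero loads in $W$. This contradicts part 1 of Theorem 1, applied with unrestricted limits.

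Next we bound a coefficient from below. The matrix $\mathbf Y'$ is unchanged if we delete a non-pilot leaf, or merge the two lines at a non-pilot node of degree two. Repeating these operations leaves a tree with at most $2|H|$ nodes. Its impedances are nonzero elements of $2^{-b}\mathbb Z[i]$ of modulus at most $2^{Cb}$.

The entries of its admittance matrix therefore have modulus at most $2^{Cb}$ and a common denominator at most $2^{C\kappa b}$. By Cramer's rule, the entries of $\mathbf Y'$ have a common denominator at most $2^{C\kappa^2b}$. Hence $h(\cdot,0)$ has a coefficient of modulus at least $2^{-C\kappa^3b}$.

Coefficients of top degree are unchanged by translation. Cauchy's estimate on the polydisc of radius $r/(16\sqrt{N+1})$ about $x_0$ now gives a point $x_1$ with
$$\|x_1-x_0\|\le r/16,\qquad|h(x_1,0)|\ge2^{-C\kappa^3b}.$$

**From $\lambda=0$ to $\lambda=1$.** The function $\lambda\mapsto\log(M/|h(x_1,\lambda)|)$ is nonnegative and superharmonic on $|\lambda|<2$. Its mean over this disc is at most its value at $0$, which is at most $C\kappa^3b$. Hence the disc $|\lambda-1|\le1/(C\kappa)$ contains a point $\lambda_1$ where the function is at most $C\kappa^5b$.

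Put $\tau=\lambda_1^{-1/2}$ and $x_2=\tau x_1$. Since $\|x_1\|\le3\sqrt{N+1}$, a suitable constant in the radius of the small disc ensures that $\|x_2-x_1\|\le r/16$ and $1/2\le|\tau|\le5/4$.

Multiplying the solution of (6) at $(x,\lambda)$ by $\tau$ gives a solution at $(\tau x,\tau^2\lambda)$. It lies in the required polydisc, because $|\tau|/10\le1/8$. By uniqueness, $u_a,p_a,q_a$ are multiplied by $\tau^2$, and their derivatives in $x$ by $\tau$. Thus $h(x_2,1)=\tau^dh(x_1,\lambda_1)$, which proves (7).

**Counting.** Cover $K$ by at most $(C\kappa)^{N+1}$ open balls of radius $r/8$ with centers $x_0\in K$. Each lies in the ball of radius $r/4$ about the corresponding $x_2$. The concentric ball of radius $3r/4$ lies within distance $r$ of $K$.

After rescaling, Lemma 4 applies to $\Phi(\cdot,1)$ and $h(\cdot,1)$, with $\beta=Cb$ and $\theta=C\kappa^5b$. The expected total is at most
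$$(C\kappa)^{N+1}\cdot C\kappa^5b\cdot(Cb)^N\le(C\kappa b)^{2\kappa+1}.$$
The bound does not depend on the loads in $W$, so it also holds unconditionally. ∎

*Proof of Theorem 2* **Part 1.** If $H$ is a pilot set of $P$, then $(H\cap T_k)\cup\{j\}$ is a pilot set of $P_k$ of no larger size. If $j$ is a PV node, we may condition on $\hat v_j$. So it suffices to treat $P$.

Call a feasible vector *special* if one of the following holds:

- a voltage limit is attained at the root or at a PQ node;
- a reactive power limit is attained at a PV node;
- the vector is singular at some node.

These are at most $3n$ conditions of the types in Lemma 5.

By induction from the leaves, each branch extends continuously to the closure of its interval. Its end vectors are feasible by (A2). We show by the same induction that they are special in the corresponding network. An endpoint of a branch of $P_k$ arises in one of three ways.

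- *It is an endpoint of a piece.* Then a limit at $k$ is attained, or $k$ is a PQ node and we are at an end of a branch of a child.
- *It is created in Step 3.* Then a voltage limit at the parent $j$ is attained.
- *It is a cut.* Rotate the nearby states so that $v_j=\tilde\nu(t)$, and differentiate in $t$. The derivative vanishes at $j$ and satisfies the linearized equations in $T_k$. It is nonzero, because $|v_k|$ or $\operatorname{im}s_k$ equals $t$. So the vector is singular at $k$.

At the root, every endpoint is an endpoint of a branch of a child. This completes the induction.

The map from voltages to set points is a smooth map from an open subset of $\mathbb R^{2n-1}$ to $\mathbb R^{2n-2}$. By Sard's theorem, as in [9], $\mathcal F(P)$ almost surely lies in a smooth one-dimensional submanifold.

The branches are disjoint. Hence a special vector is the left end of at most two nontrivial branches, one on each side of it, and of at most one single-point branch. The number of branches is thus at most three times the number of special vectors. Lemma 5 gives part 1.

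**Part 2.** By Banach's indicatrix formula, the total variation of $\operatorname{re}v_l$ over all branches is
$$\int_{-2}^2\#\{\mathbf v\in\mathcal F(P):\operatorname{re}v_l=c\}\,dc.$$
The same formula holds for $\operatorname{im}v_l$, and $\operatorname{im}v_1$ is constant. By Lemma 5(d), the expected total length of the branches in the maximum norm is at most $8n(C\kappa b)^{2\kappa+1}$. A branch of length $\ell$ has an $\varepsilon$-dense subset of at most $1+\ell/\varepsilon$ points. Together with part 1, this proves part 2.

**Part 3.** If there are no PQ nodes, then $\kappa=1+g$. Otherwise, put $\tau=10\sqrt{ZS}$ and give each PQ node the weight $|z_k|/Z+\mu_k/S$. The total weight is at most $2$.

Put the root and the PV nodes in $H$, and remove them from the tree. While some subtree of the remaining forest weighs more than $2/\tau$, take a deepest node whose subtree does. Add this node to $H$ and remove its subtree. There are at most $\tau$ such steps.

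At the end, each component $D$ of $T\setminus H$ weighs at most $2/\tau$. By the inequality of arithmetic and geometric means,
$$\Big(\sum_{k\in D}|z_k|\Big)\Big(\sum_{k\in D}\mu_k\Big)\le\frac{ZS}{\tau^2}=\frac1{100}.$$
So $H$ is a pilot set of the required size. ∎
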